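\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\Large\bf A multirate balanced augmented Lagrangian method and lower bounds for deterministic splitting with any constraint matrix}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.}
The balanced augmented Lagrangian method (ALM) treats linear constraints by linear algebra and each of the $p$ blocks of a separable objective by a proximal step. We study how many such steps a deterministic method needs for a given constraint matrix $A$. We introduce a number $\Delta(A)\le p$, defined by a convex program, and a multirate balanced ALM that reaches normalized accuracy $\varepsilon$ with at most $4\Delta(A)/\varepsilon+p$ block steps. For every $A$, we then prove a lower bound of $c\,\Delta(A)/(\varepsilon\log^{3/2}p)-p$ steps for the constraint matrix $A\otimes I_d$ with $d$ large, where $c>0$ is an absolute constant. On separable monotone inclusions, this bound holds for all deterministic methods. On convex programs, it holds for all deterministic methods whose order of blocks is fixed in advance. For convex programs and adaptively chosen blocks, we obtain the sharp order $p/\varepsilon$ under a spectral gap condition on $A$, and we leave the general case open.
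}

\section{Introduction}

We consider the separable convex program
\begin{equation}\label{cp}
\min\Big\{\theta(x):=\sum_{i=1}^p\theta_i(x_i)\ \Big|\ \sum_{i=1}^pA_ix_i=b\Big\},
\end{equation}
where $p\ge2$, $A_i\in\R^{m\times n_i}$, and each $\theta_i:\R^{n_i}\to\R\cup\{+\infty\}$ is closed, proper and convex. Set constraints on $x_i$ are included in $\theta_i$. We write $A=(A_1,\dots,A_p)$ and $n=\sum_in_i$. The optimality condition of \eqref{cp} is the case $T_i=\partial\theta_i$ of the separable monotone inclusion
\begin{equation}\label{mi}
A_i^T\lambda\in T_i(x_i)\quad(i=1,\dots,p),\qquad Ax=b,
\end{equation}
in which each $T_i$ is maximal monotone.

The classical ALM \cite{Hes,Pow} couples all blocks in its primal subproblem. The balanced ALM of He and Yuan \cite{HY} and its dual-primal version by Xu \cite{Xu} move this coupling to the dual subproblem, which becomes a linear system with the matrix $\sum_iA_iA_i^T/\beta_i+\delta I$. What remains is one proximal step for each block, and the size of $A^TA$ no longer restricts the parameters. The $O(1/N)$ rate of these methods amounts to $O(p/\varepsilon)$ proximal steps.

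This raises a basic question. Once linear algebra with $A$ is available, what does the matrix still cost in proximal steps? In particular, it is not clear whether every block has to be visited in every iteration, or whether a greedy choice of blocks can do better. Our aim is to study this question for each matrix separately.

Let $U=\ker A$ and $V=\operatorname{range}A^T$. We call positive numbers $(a_i,c_i)_{i=1}^p$ \emph{admissible} if
\begin{equation}\label{adm}
\sum_{i=1}^p\frac{\|x_i\|^2}{a_i^2}\le\|x\|^2\quad\forall\,x\in U,\qquad
\sum_{i=1}^p\frac{\|y_i\|^2}{c_i^2}\le\|y\|^2\quad\forall\,y\in V,
\end{equation}
and we define
\begin{equation}\label{Delta}
\Delta=\Delta(A):=\inf\Big\{\sum_{i=1}^pa_ic_i\ \Big|\ (a_i,c_i)_{i=1}^p\text{ admissible}\Big\}.
\end{equation}
In the variables $a_i^{-2}$ and $c_i^{-2}$, this is a convex program with two linear matrix inequalities. The choice $a_i=c_i=1$ shows that $\Delta\le p$. With the accuracy measure and the oracle model of Section \ref{s2}, our results are as follows.

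\begin{itemize}
\item A multirate form of Xu's method solves \eqref{cp} and \eqref{mi} with at most $4\Delta/\varepsilon+p$ block steps (Theorem \ref{upper}). Block $i$ uses $\beta_i=c_i/a_i$ and is visited with frequency roughly proportional to $a_ic_i$.
\item For every $A$, if the entries of $x$ are vectors of sufficiently high dimension, then every deterministic method for \eqref{mi} needs $\Omega(\Delta/(\varepsilon\log^{3/2}p))-p$ block steps. The same bound holds for \eqref{cp} when the order of the blocks is fixed in advance (Theorem \ref{lower}).
\item If a certain weighted graph built from $A$ has a large spectral gap, then $\Omega(p/\varepsilon)-p$ block steps are needed for \eqref{cp} in high dimension, even with adaptively chosen blocks (Theorem \ref{spectral}).
\end{itemize}
The lower bounds allow unlimited memory, unlimited computation with $A$, and adaptive proximal parameters. No linear span assumption is made.

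The closest earlier work is that of Woodworth and Srebro \cite{WS}, who built on \cite{AS}. For Lipschitz finite sums, that is, for the constraint $x_1=\dots=x_p$, they showed that deterministic methods need order $p/\varepsilon$ proximal steps, and that randomization reduces the leading term to $\sqrt p/\varepsilon$. Randomized upper bounds for general matrices can be found in \cite{ACW}. The lower bounds in \cite{OX,LG,Ng} for constrained and saddle-point problems count gradients or matrix products, and the coupling is constructed as part of the hard instance. They do not address a prescribed matrix that the method may factorize. To our knowledge, nearly matching deterministic bounds for an arbitrary prescribed matrix have not been published.

Several ingredients are borrowed. Visiting different terms at different frequencies is the idea behind sliding \cite{Lan}, block-iterative splitting \cite{CE} and multi-timescale methods \cite{ZJ}. Our energy estimate resembles the wave-variable treatment of delays in control \cite{NS}. Our adversary uses the rounds of \cite{WS} and the partial inverse of Spingarn \cite{Sp}.

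The main new step is Lemma \ref{core}. It finds a well-conditioned copy of the constraint $x_1=\dots=x_p$, on a weighted set of blocks, inside an arbitrary pair $(U,V)$. The conditioning comes from the second variation of an extremal problem, a device familiar from logarithmic Sobolev inequalities \cite{Ro}.

Section \ref{s2} fixes the model and states the method, and Section \ref{s3} proves its complexity bound. Section \ref{s4} contains the lower bounds. Examples follow in Section \ref{s5} and conclusions in Section \ref{s6}.

\section{Preliminaries}\label{s2}

Let $P$ and $Q=I-P$ be the orthogonal projections onto $U$ and $V$, with blocks $P_{ij}$ and $Q_{ij}$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|x\|_H^2=x^THx$.

\subsection{Optimality conditions and approximate solutions}

Suppose that we know a point $x^0$ with $Ax^0=b$, and numbers $R,G>0$ such that some solution of \eqref{mi} satisfies $\|x^*-x^0\|\le R$ and $\|A^T\lambda^*\|\le G$. Replace $T_i$ by $G^{-1}T_i(x_i^0+R\,\cdot)$ and put $T=T_1\times\dots\times T_p$. We may then assume throughout that $b=0$ and that
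\begin{equation}\label{norm}
y^*\in T(x^*)\quad\text{for some }x^*\in U,\ y^*\in V\text{ with }\|x^*\|\le1,\ \|y^*\|\le1.
\end{equation}

For \eqref{cp}, the duality gap is $\gap(x,g)=\theta(x)+\theta^*(g)$, where $\theta^*$ is the conjugate function. For \eqref{mi} we use its standard analogue, the Fitzpatrick function \cite{Fi}:
\[
\gap(x,g)=\sup\{x^T\tilde g+\tilde x^Tg-\tilde x^T\tilde g\mid\tilde g\in T(\tilde x)\}.
\]
A pair $(x,g)$ is an \emph{$\varepsilon$-solution} if the primal infeasibility, the dual infeasibility and the gap satisfy
\begin{equation}\label{eps}
\|Qx\|\le\varepsilon,\qquad\|Pg\|\le\varepsilon,\qquad\gap(x,g)\le\varepsilon.
\end{equation}
For \eqref{cp}, this implies $-\varepsilon\le\theta(x)-\theta(x^*)\le2\varepsilon$, because $\theta(x)\ge\theta(x^*)+x^Ty^*$ and $\theta^*(g)\ge g^Tx^*-\theta(x^*)$.

Our lower bounds use the third condition in \eqref{eps} only through finiteness of the gap. They therefore also apply to the KKT residual of a pair with $g\in T(x)$.

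\subsection{The oracle model}

A \emph{call} to block $i$ submits a point $z$ and a number $\beta>0$, and returns $(I+T_i/\beta)^{-1}z$. For \eqref{cp}, this is the minimizer of $\theta_i(x_i)+\frac\beta2\|x_i-z\|^2$. A deterministic method knows the constraint matrix and $\varepsilon$. Its calls and its output $(x,g)$ are arbitrary functions of the earlier answers. The method has a \emph{fixed order} if the sequence of block indices does not depend on the answers. The points $z$ and the parameters $\beta$ may still depend on them.

As usual, we study bounds that do not depend on the dimension. Replacing every entry of $x$ by a vector in $\R^d$ turns $A_i$ into $A_i\otimes I_d$, and it changes neither \eqref{adm} nor $\Delta$.

Let $N_{\rm mon}(A,\varepsilon)$ be the least $N$ with the following property: for every $d$, some deterministic method with at most $N$ calls returns an $\varepsilon$-solution of every problem \eqref{mi} that has the matrix $A\otimes I_d$ and satisfies \eqref{norm}. Define $N_{\rm cvx}(A,\varepsilon)$ in the same way for \eqref{cp}, and $N_{\rm cvx}^{\rm fix}(A,\varepsilon)$ for \eqref{cp} and methods with a fixed order.

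\subsection{The method in prediction-correction form}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
{\bf Algorithm: a multirate balanced ALM}

\smallskip
Choose $\alpha\in(0,2]$, numbers $\beta_i>0$, a horizon $K$, and periods $h_i$ dividing $K$. Put $M=\sum_iA_iA_i^T/\beta_i$ and $s=0$. For $k=1,\dots,K$, perform the following two steps.

\smallskip
{\bf (Prediction step)} Solve $M\lambda^k=-As$. For each $i$ such that $h_i$ divides $k$, let $\bar\lambda_i$ be the mean of $\lambda^{k-h_i+1},\dots,\lambda^k$, and compute
\[
\bar x_i=(I+T_i/\beta_i)^{-1}\big(s_i+2A_i^T\bar\lambda_i/\beta_i\big),\qquad
\bar g_i=\beta_i(s_i-\bar x_i)+2A_i^T\bar\lambda_i .
\]
{\bf (Correction step)} For the same indices $i$, set
\[
s_i\leftarrow s_i+\alpha\big(\bar x_i-s_i-A_i^T\bar\lambda_i/\beta_i\big).
\]
Return $(\hat x,\hat g)$, where $(\hat x_i,\hat g_i)$ is the mean of the $K/h_i$ pairs $(\bar x_i,\bar g_i)$.
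\end{minipage}}
\end{center}

The linear system is solvable since $M$ and $A$ have the same range, and $A^T\lambda^k$ is unique. Note also that $\bar g_i\in T_i(\bar x_i)$. When all $h_i=1$, the iteration is that of \cite[Section 4]{Xu} for equality constraints with $\delta=0$, written in the variables $s_i=x_i-A_i^T\lambda/\beta_i$.

\section{Convergence analysis}\label{s3}

Let $H=\operatorname{diag}(h_i\beta_iI_{n_i})$, and let $s^K$ be the final value of $s$. With the value of $s$ at the start of iteration $k$, define
\[
y^k=A^T\lambda^k,\qquad u_i^k=s_i+y_i^k/\beta_i .
\]
Then $y^k\in V$, and $u^k\in U$ because $Au^k=As+M\lambda^k=0$.

\begin{lemma}\label{energy}
Let $x^\circ\in U$, $y^\circ\in V$ and $s_i^\circ=x_i^\circ-y_i^\circ/\beta_i$. Then
\begin{equation}\label{en}
\sum_{i=1}^ph_i\sum_{\text{\rm calls to }i}(\bar x_i-x_i^\circ)^T(\bar g_i-y_i^\circ)
\le\frac1{2\alpha}\big(\|s^\circ\|_H^2-\|s^K-s^\circ\|_H^2\big).
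\end{equation}
\end{lemma}

\begin{proof}
Fix a block and one of its periods, and omit the block index. Let $\bar u$ and $\bar y$ be the means of $u^k$ and $y^k$ over the period. Since $s$ is constant during the period, $y^k-\bar y=\beta(u^k-\bar u)$. Summing over the period gives
\begin{equation}\label{jensen}
\sum_k(u^k-x^\circ)^T(y^k-y^\circ)=h(\bar u-x^\circ)^T(\bar y-y^\circ)+\beta\sum_k\|u^k-\bar u\|^2.
\end{equation}
Put $q=\bar x-\bar u$. Then $\bar g=\bar y-\beta q$, and the corrected value of $s$ is $s^+=s+\alpha q$. Using $s=\bar u-\bar y/\beta$ and $\alpha\le2$, we get
\begin{align*}
(\bar x-x^\circ)^T(\bar g-y^\circ)
&=(\bar u-x^\circ)^T(\bar y-y^\circ)-\beta q^T(s-s^\circ)-\beta\|q\|^2\\
&\le(\bar u-x^\circ)^T(\bar y-y^\circ)+\frac\beta{2\alpha}\big(\|s-s^\circ\|^2-\|s^+-s^\circ\|^2\big).
\end{align*}
Multiply by $h$, apply \eqref{jensen}, and add over all periods and blocks. For each $k$, the full vectors satisfy $(u^k-x^\circ)^T(y^k-y^\circ)=0$. The remaining terms telescope to \eqref{en}.
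\end{proof}

\begin{theorem}\label{upper}
Assume \eqref{norm}, and let $(a_i,c_i)$ be admissible. Let $N_i$ be the least number in $\{1,2,4,\dots\}$ with $N_i\ge4a_ic_i/(\alpha\varepsilon)$. Take $\beta_i=c_i/a_i$, $K=\max_iN_i$ and $h_i=K/N_i$. Then the multirate balanced ALM calls block $i$ exactly $N_i$ times and returns an $\varepsilon$-solution. Consequently,
\[
\max\{N_{\rm mon},\,N_{\rm cvx},\,N_{\rm cvx}^{\rm fix}\}\le\frac{4\Delta}{\varepsilon}+p .
\]
\end{theorem}

\begin{proof}
Put $\mu=\alpha\varepsilon K/4$, so that $h_i\le\mu/(a_ic_i)$. By \eqref{adm},
\begin{equation}\label{mu}
\sum_ih_i\beta_i\|x_i\|^2\le\mu\|x\|^2\quad(x\in U),\qquad
\sum_i\frac{h_i}{\beta_i}\|y_i\|^2\le\mu\|y\|^2\quad(y\in V).
\end{equation}
Apply Lemma \ref{energy} with $(x^\circ,y^\circ)=(x^*,y^*)$. The left side of \eqref{en} is nonnegative by monotonicity. Hence $\|s^K\|_H\le2\|s^\circ\|_H\le4\sqrt\mu$.

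Let $\hat u\in U$ and $\hat y\in V$ be the means of $u^k$ and $y^k$ over all iterations. Adding up the corrections of block $i$ gives
\[
\hat x_i-\hat u_i=\frac{h_is_i^K}{\alpha K},\qquad
\hat g_i-\hat y_i=-\frac{h_i\beta_is_i^K}{\alpha K}.
\]
For a unit vector $y\in V$, the Cauchy--Schwarz inequality and \eqref{mu} yield
\[
y^T\hat x=y^T(\hat x-\hat u)\le\frac{\sqrt\mu\,\|s^K\|_H}{\alpha K}\le\varepsilon .
\]
Thus $\|Q\hat x\|\le\varepsilon$. Testing $\hat g$ against unit vectors in $U$ gives $\|P\hat g\|\le\varepsilon$ in the same way.

Both gap functions are convex and separable over the blocks, and their $i$th term equals $\bar x_i^T\bar g_i$ at a point $(\bar x_i,\bar g_i)$ of the graph of $T_i$. Lemma \ref{energy} with $x^\circ=y^\circ=0$ therefore gives
\[
\gap(\hat x,\hat g)\le\frac1K\sum_ih_i\sum_{\text{calls to }i}\bar x_i^T\bar g_i\le0 .
\]
Finally, for $\alpha=2$ we have $\sum_iN_i\le p+4\sum_ia_ic_i/\varepsilon$. The order of the calls is fixed in advance. Taking the infimum over admissible numbers completes the proof.
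\end{proof}

\section{Lower complexity bounds}\label{s4}

The hard instances consist of chains of hidden directions. Each link of a chain is held by some of the blocks, and the adversary gives the next link to blocks that have not been called recently. We first describe the structure in $(U,V)$ that permits this. We then show that every matrix has enough of it, and finally we construct the adversary.

\subsection{Patterns}

Split each $\R^{n_i}$ into mutually orthogonal subspaces, called \emph{cells}. For a matrix $X$ with $n$ rows, let $X_c$ be obtained by projecting its columns onto the cell $c$. A vector $t=(t_c)$ indexed by the cells acts by $tX=\sum_ct_cX_c$.

\begin{definition}
A \emph{pattern} consists of a splitting into cells, a number $\kappa>0$, a probability vector $\pi$ on the blocks, a family $\Phi$ of probability vectors on the cells, and matrices $X=PX$ and $Y=QY$ in $\R^{n\times n}$ with $\|X\|,\|Y\|\le1$. They must satisfy
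\begin{equation}\label{transfer}
\kappa\,|(\varphi-\tilde\varphi)^Tt|\le\big(\|QtX\|^2+\|PtY\|^2\big)^{1/2}
\qquad\forall\,\varphi,\tilde\varphi\in\Phi,\ \forall\,t,
\end{equation}
and be of one of the following two kinds.
\begin{itemize}
\item \emph{Spread.} The cells are the blocks, and all $\pi_i\le\frac12$. The family $\Phi$ consists of the conditional distributions $\pi(\cdot\mid S^c)$, where $S$ is a set of blocks with $\pi(S)\le\frac12$.
\item \emph{Pointed at $i$.} We have $\pi_i=1$ and $\Phi=\{\varphi',\varphi''\}$. Here $\varphi'$ is concentrated on one cell of block $i$, and $\varphi''$ vanishes on that cell.
\end{itemize}
\end{definition}

A vector is regarded as an $n\times n$ matrix by appending zero columns. The definition is symmetric under exchanging $(U,X)$ with $(V,Y)$.

Let $\sd_\pi(t)$ be the standard deviation of $t$ under $\pi$. For $\varphi=\pi(\cdot\mid S^c)$ with $\pi(S)\le\frac12$, the density $\varphi/\pi$ has variance $1/\pi(S^c)-1\le1$ under $\pi$. By the Cauchy--Schwarz inequality, any two such distributions satisfy
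\begin{equation}\label{sd}
|(\varphi-\tilde\varphi)^Tt|\le2\sd_\pi(t).
\end{equation}

\begin{lemma}\label{pointed}
Let $e$ be a unit vector supported on block $i$, with $\tau=e^TPe\in(0,1)$. Then there is a pattern pointed at $i$ with $\kappa=\sqrt{\tau(1-\tau)}$ and $Y=0$.
\end{lemma}

\begin{proof}
Split block $i$ into the line through $e$ and its orthogonal complement, and keep the other blocks as cells. The vector $q=Pe-\tau e$ is orthogonal to $e$, and $\|q\|=\kappa$. Take $X=Pe/\sqrt\tau$. Let $\varphi'$ be concentrated on the line through $e$, and let $\varphi''_c=\|q_c\|^2/\kappa^2$. The unit vector $y=Qe/\sqrt{1-\tau}$ lies in $V$, and
\[
y^TtX=\kappa^{-1}\big((1-\tau)e-q\big)^Tt\,(\tau e+q)=\kappa(\varphi'-\varphi'')^Tt .
\]
This proves \eqref{transfer}.
\end{proof}

From now on, let
\[
L=\log_2(4p),\qquad
\mathcal I=\{i\mid\lambda_{\min}(P_{ii})\le\tfrac12\},\qquad
\mathcal J=\{i\mid\lambda_{\min}(Q_{ii})\le\tfrac12\}.
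\]
Every block belongs to $\mathcal I\cup\mathcal J$.

\begin{lemma}\label{core}
Let $\mathcal I'\subseteq\mathcal I$, and suppose that
\[
\sigma:=\max_{x\in U,\ \|x\|=1}\Big(\sum_{i\in\mathcal I'}\|x_i\|^2\Big)^{1/2}>0 .
\]
Then there is a pattern with $\pi$ supported on $\mathcal I'$ and $\kappa\ge\sigma/(14L)$.
\end{lemma}

\begin{proof}
\emph{Step 1: an extremal vector.} Put $\eta=1/L$. Let $x$ maximize $f(x)=\sum_{i\in\mathcal I'}\|x_i\|^{2+2\eta}$ on the unit sphere of $U$, with maximum $f^*$. By the power mean inequality,
\[
f^*\ge p^{-\eta}\sigma^{2+2\eta}\ge\sigma^{2+2\eta}/2 .
\]
Let $D_i=\|x_i\|^{2\eta}/f^*$ for $i\in\mathcal I'$, let $D_i=0$ otherwise, and put $D=\operatorname{diag}(D_iI_{n_i})$. Then $D_i\le2/\sigma^2$, and $\pi_i=D_i\|x_i\|^2$ defines a probability vector supported on $\mathcal I'$.

Suppose that $\pi_i>\frac12$ for some $i$. Then $\lambda_{\max}(P_{ii})\ge\|x_i\|^2>\sigma^2/4$. Since $i\in\mathcal I$, some unit vector $e$ in block $i$ has $\tau=\min\{\frac12,\lambda_{\max}(P_{ii})\}\ge\sigma^2/4$. Lemma \ref{pointed} then gives a pattern with $\kappa\ge\sqrt{\tau/2}\ge\sigma/4$, which suffices. We may thus assume that all $\pi_i\le\frac12$.

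\emph{Step 2: optimality conditions.} The first-order condition says that $PDx$ is a multiple of $x$. As $x^TDx=1$, we obtain
\begin{equation}\label{first}
y:=Dx-x\in V,\qquad\|y\|^2=\sum_i\pi_iD_i-1\le2/\sigma^2 .
\end{equation}
Let $\Pi$ project each block orthogonally onto the span of $x_i$. For $u\in U$ with $u\perp x$, homogeneity gives $f(x+\epsilon u)\le f^*(1+\epsilon^2\|u\|^2)^{1+\eta}$ for all real $\epsilon$. Drop the nonnegative terms with $x_i=0$ from the left side. Since $x^TDu=0$, the remaining terms equal
\[
f^*\big[1+(1+\eta)\epsilon^2\big(\|u\|_D^2+2\eta\|\Pi u\|_D^2\big)\big]+O(\epsilon^3).
\]
Comparing the coefficients of $\epsilon^2$ yields
\begin{equation}\label{second}
E(u):=\|u\|^2-\|u\|_D^2\ge2\eta\|\Pi u\|_D^2\qquad(u\in U,\ u\perp x).
\end{equation}

\emph{Step 3: a Poincar\'e inequality.} We claim that
\begin{equation}\label{poinc}
\sd_\pi(t)\le\frac{\sqrt{11}}\eta\big(\|Pty\|+\|Qtx\|_D\big)\qquad\forall\,t\in\R^p .
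\end{equation}
Adding a constant to $t$ changes neither side, so assume that $x^Ttx=0$. Put $u=Ptx$ and $z=Qtx$. Then $u\perp x$, and $\sd_\pi(t)^2\le\sum_i\pi_it_i^2=\|tx\|_D^2$. If $\|tx\|_D\le2\|z\|_D$, the claim follows.

Otherwise, the identities $\Pi u=tx-\Pi z$ and $u=tx-z$ give $\|\Pi u\|_D\ge\frac12\|tx\|_D$ and $\|u\|_D\le\frac32\|tx\|_D$. By \eqref{second} and $\eta\le1$,
\begin{equation}\label{aux}
\|tx\|_D^2\le\frac2\eta E(u),\qquad
\|u\|_D^2\le\|u\|^2=E(u)+\|u\|_D^2\le\frac{11}{2\eta}E(u).
\end{equation}
Moreover, $t$ commutes with $D$, and $u\perp z$. Hence
\[
E(u)=u^T(I-D)(tx-z)=-u^Tty+u^TDz\le\|u\|\big(\|Pty\|+\|z\|_D\big).
\]
The second part of \eqref{aux} now gives $E(u)^{1/2}\le(11/(2\eta))^{1/2}(\|Pty\|+\|z\|_D)$, and the first part gives \eqref{poinc}.

\emph{Step 4: the pattern.} Take $X=x$ and $Y=\sigma y/\sqrt2$, so that $\|Y\|\le1$ by \eqref{first}. From \eqref{poinc} and $D_i\le2/\sigma^2$,
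\[
\sd_\pi(t)\le\frac{2\sqrt{11}\,L}{\sigma}\big(\|QtX\|^2+\|PtY\|^2\big)^{1/2}.
\]
By \eqref{sd} and $4\sqrt{11}<14$, this is a spread pattern with $\kappa=\sigma/(14L)$.
\end{proof}

A method can defeat a single pattern by spending its calls on the support of $\pi$. The next lemma gives a mixture of patterns in which no block is worth much.

\begin{lemma}\label{mixture}
Let $\Delta>0$ and $\Lambda=224L^{3/2}/\Delta$. There are finitely many patterns, indexed by $j$, and weights $\omega_j>0$ with $\sum_j\omega_j=1$, such that
\begin{equation}\label{cong}
\sum_j\omega_j\frac{\pi_i^j}{\kappa_j}\le\Lambda\quad\forall\,i,\qquad
\frac1{\kappa_j}\le p\Lambda\quad\forall\,j .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta_U$ be the infimum of $\sum_{i\in\mathcal I}a_i$ over positive $a_i$ with $\sum_{i\in\mathcal I}\|x_i\|^2/a_i^2\le\|x\|^2$ on $U$. Define $\Delta_V$ in the same way with $\mathcal J$, $V$ and numbers $c_i$. Given feasible numbers for both problems, assign the pair $(\sqrt2a_i,\sqrt2)$ to $i\in\mathcal I$ and the pair $(\sqrt2,\sqrt2c_i)$ to $i\notin\mathcal I$. These pairs are admissible, so $\Delta\le2(\Delta_U+\Delta_V)$. By the symmetry of patterns, we may assume that $\Delta_U\ge\Delta/4$.

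Let $\nu$ be any probability vector on the blocks. Put $\tilde\nu_i=\nu_i+1/p$ and
\[
\chi=\max_{x\in U,\ \|x\|=1}\Big(\sum_{i\in\mathcal I}\|x_i\|^2/\tilde\nu_i^2\Big)^{1/2}.
\]
We have $\chi>0$ because $\Delta_U>0$. The numbers $a_i=\chi\tilde\nu_i$ are feasible for $\Delta_U$, and hence $\chi\ge\Delta_U/2\ge\Delta/8$.

The values $\tilde\nu_i$ lie in at most $L$ dyadic intervals of the form $[\bar\nu/2,\bar\nu)$. For one of them, the corresponding blocks $\mathcal I'\subseteq\mathcal I$ contribute at least $\chi^2/L$ to the sum at a maximizer. The number $\sigma$ of Lemma \ref{core} then satisfies
\[
\sigma\ge\frac{\bar\nu\chi}{2\sqrt L}\ge\frac{\bar\nu\Delta}{16\sqrt L}.
\]
That lemma provides a pattern with
\begin{equation}\label{resp}
\frac{\pi^T\nu+1/p}{\kappa}<\frac{14L\bar\nu}\sigma\le\Lambda .
\end{equation}

For a fixed pattern, the condition $(\pi^T\nu+1/p)/\kappa<\Lambda$ is open in $\nu$. By compactness, finitely many patterns serve all $\nu$, and each has $1/\kappa\le p\Lambda$ by \eqref{resp}. The minimax theorem for the matrix $(\pi_i^j/\kappa_j)$ gives the weights. Patterns of weight zero are discarded.
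\end{proof}

\subsection{The adversary}

\begin{proposition}\label{adv}
Let patterns and weights satisfy \eqref{cong} for some $\Lambda>0$, and let $N\le N'$ be nonnegative integers. There is a dimension $d$ with the following property. Consider a deterministic method for $A\otimes I_d$ that makes at most $N'$ calls, of which at most $N$ go to blocks in the supports of the $\pi^j$. In each of the cases
\begin{enumerate}
\item[\rm(a)] the problem class is \eqref{mi};
\item[\rm(b)] the problem class is \eqref{cp}, and the method has a fixed order;
\item[\rm(c)] the problem class is \eqref{cp}, and all the patterns have $Y=0$,
\end{enumerate}
there is an instance satisfying \eqref{norm} on which the output $(x,g)$ has infinite gap or satisfies
\begin{equation}\label{res}
\max\{\|Qx\|,\|Pg\|\}\ge\frac1{32\Lambda(N+p)} .
\end{equation}
In cases {\rm(b)} and {\rm(c)}, the $\theta_i$ are indicator functions of affine sets, and \eqref{res} holds for $\|Qx\|$ alone.
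\end{proposition}

\begin{proof}
\emph{Step 1: the links.} Pattern $j$ supports a chain with length and amplitude
\[
\ell_j=\lfloor8\kappa_j\Lambda N\rfloor+1\le8\kappa_j\Lambda(N+p),\qquad
\rho_j=\sqrt{\omega_j/(2\ell_j)} .
\]
We omit $j$ when discussing a single chain. The chain has distributions $\varphi^1,\dots,\varphi^\ell\in\Phi$, and a cell $c$ \emph{holds link $r$} if $\varphi_c^r>0$. It also has a counter $k$, which starts at $0$ and stops permanently at $\ell$. After a call to block $i$ is submitted, and before it is answered, each chain with $k<\ell$ is updated as follows.

\begin{itemize}
\item A spread chain keeps a set $S$, initially empty. If $\pi(S\cup\{i\})\le\frac12$, add $i$ to $S$. Otherwise set $\varphi^{k+1}=\pi(\cdot\mid S^c)$, increase $k$ by one, and reset $S=\{i\}$. When the method stops, all undefined $\varphi^r$ are set to $\pi(\cdot\mid S^c)$.
\item A pointed chain has $\varphi^r=\varphi'$ for odd $r$ and $\varphi^r=\varphi''$ for even $r$. If it is pointed at $i$, replace $k$ by $\min\{k+2,\ell\}$.
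\end{itemize}
The distributions $\varphi^r$ depend only on the sequence of block indices.

Let $N_i$ be the number of calls to block $i$. Each advance of a spread chain has $\pi(S)+\pi_i>\frac12$, and each call enters at most two of these sums. For both kinds of chain, the final counter is therefore at most $4\sum_i\pi_iN_i$. Since $\ell_j>8\kappa_j\Lambda N$, the bound \eqref{cong} gives
\[
\sum_j\frac{\omega_j}{\ell_j}\cdot4\sum_i\pi_i^jN_i\le\frac12 .
\]
Hence the \emph{unfinished} chains, whose final counter is below $\ell_j$, have total weight at least $\frac12$.

\emph{Step 2: the hidden directions.} Let $d_0=2n^2(N'+2)+\sum_j\ell_j$ and $d=2nd_0$. We view $z\in\R^n\otimes\R^d$ as an $n\times2n$ array with entries in $\R^{d_0}$. For $v\in\R^{d_0}$, let $z[v]\in\R^{n\times2n}$ be the array of inner products of these entries with $v$. We write $z=(z',z'')$ for the first and the last $n$ columns.

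Each chain has directions $v_1,\dots,v_\ell\in\R^{d_0}$. When the counter reaches or passes $r$, we choose $v_r$ as a unit vector orthogonal to all directions already chosen in any chain, and to all entries of all submitted points, including the current one. When the method stops, the remaining directions are chosen in the same way and also orthogonal to the entries of the output. The value of $d_0$ leaves enough room.

\emph{Step 3: the instance.} We define matrices $B^1,\dots,B^\ell\in\R^{n\times2n}$ for each chain. For $r<\ell$, take $B^r=(X,Y)$ in cases (a) and (c).

In case (b), all the $\varphi^r$ are known in advance. By \eqref{transfer} and the Riesz representation theorem, there are $X^r=PX^r$ and $Y^r=QY^r$ with $\|X^r\|^2+\|Y^r\|^2\le1$ and
\[
\kappa(\varphi^r-\varphi^{r+1})^Tt=\langle Y^r,tX\rangle+\langle X^r,tY\rangle
=\big\langle(Y^r,Y),\,t(X,X^r)\big\rangle\qquad\forall\,t .
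\]
Here we take $B^r=(X,X^r)$. Thus, in cases (b) and (c),
\begin{equation}\label{cvxtr}
\kappa\,|(\varphi^r-\varphi^{r+1})^Tt|\le\sqrt2\,\|QtB^r\|\qquad(r<\ell).
\end{equation}

In all cases take $B^\ell=(P/\|P\|,0)$. We check that $P_c\ne0$ for every cell $c$ that holds a link, which also shows that $P\ne0$. If $P_c=0$, then the right side of \eqref{transfer} vanishes when $t$ is the indicator of $c$. So all members of $\Phi$ agree at $c$. For both kinds of pattern, some member vanishes at $c$, and hence $c$ holds no link.

Let $C=C_1\times\dots\times C_p$ be the affine set of all arrays
\begin{equation}\label{C}
w=\sum_j\sum_c\sum_{r=1}^{\ell_j}t_c^{j,r}\,B_c^{j,r}\otimes v_r^j,
\end{equation}
where $t_c^{j,0}:=\rho_j$, and $t_c^{j,r}=t_c^{j,r-1}$ whenever $c$ holds link $r$ of chain $j$. It is a product over the blocks because each cell lies in one block.

In cases (b) and (c), let $\theta_i$ be the indicator function of $C_i$. In case (a), let $T_i$ be the following partial inverse of the normal cone $\mathcal N_{C_i}$:
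\[
g\in T_i(x)\iff(g',x'')\in\mathcal N_{C_i}(x',g'').
\]
Exchanging $x''$ and $g''$ is a linear bijection that preserves $x^Tg$, so $T_i$ is maximal monotone.

Let $w^*\in C$ be given by $t_c^{j,r}=\rho_j$ for all indices. Since $\|B^{j,r}\|^2\le2$, we have $\|w^*\|^2\le\sum_j2\ell_j\rho_j^2=1$. Then \eqref{norm} holds with $x^*=((w^*)',0)$ and $y^*=(0,(w^*)'')$ in case (a), and with $x^*=w^*$ and $y^*=0$ in the other cases.

\emph{Step 4: answering the calls.} We show that the answer of the final instance to a call $(i,z,\beta)$ is determined by the data already chosen at that time.

In cases (b) and (c), the answer is the point $w\in C_i$ nearest to $z$. In case (a), the conditions $x+g/\beta=z$ and $g\in T_i(x)$ say that $w=(x',g'')$ minimizes
\[
\beta\|w'-z'\|^2+\beta^{-1}\|w''-\beta z''\|^2
\]
over $C_i$, and $w$ determines the answer. The terms of \eqref{C} are mutually orthogonal in both norms.

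Fix a chain and a cell $c$ of block $i$. The links held by $c$ divide $\{0,\dots,\ell\}$ into intervals on which $t_c^r$ is constant, and the least-squares problem separates over chains, cells and intervals. An interval that does not contain $0$ contributes nothing to $w$ if $z[v_r]=0$ throughout it.

Let $k$ be the current counter. Intervals within $\{k+1,\dots,\ell\}$ contribute nothing, and intervals within $\{0,\dots,k\}$ involve only known data. It remains to consider the case where $k<\ell$ and $c$ holds link $k+1$.

In a spread chain this cannot occur, because $i$ stays in $S$ until $\varphi^{k+1}$ is defined. In a pointed chain $k$ is even, so $c$ is the cell carrying $\varphi'$, and the counter has just advanced. This cell does not hold link $k$, so its interval starts at $k\ge2$. As $v_k$ has just been chosen orthogonal to the entries of $z$, the interval contributes nothing.

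The adversary can therefore answer every call exactly as the final instance does.

\emph{Step 5: the residual.} Suppose that the output $(x,g)$ has finite gap. Put $w=(x',g'')$ in case (a), and $w=x$ otherwise. Then $w\in C$. This is clear for indicator functions. In case (a), the exchange of $x''$ and $g''$ preserves the expression defining the gap, and if $w\notin C$, that expression is unbounded along a normal direction of $C$.

Represent $w$ as in \eqref{C}, and consider an unfinished chain. We have $w[v_\ell]=0$, so $t_c^\ell=0$ on every cell that holds a link, by Step 3. Also $(\varphi^r)^Tt^r=(\varphi^r)^Tt^{r-1}$ for every $r$. Hence
\[
\rho=(\varphi^1)^Tt^0-(\varphi^\ell)^Tt^\ell=\sum_{r=1}^{\ell-1}(\varphi^r-\varphi^{r+1})^Tt^r .
\]
In case (a), we have $x'[v_r]=t^rX$ and $g''[v_r]=t^rY$ for $r<\ell$, and we put $e_r^2=\|Qx[v_r]\|^2+\|Pg[v_r]\|^2$. In the other cases, $x[v_r]=t^rB^r$, and we put $e_r=\|Qx[v_r]\|$. By \eqref{transfer} or \eqref{cvxtr}, $\kappa\rho\le\sqrt2\sum_{r<\ell}e_r$. Therefore
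\[
\sum_{r<\ell}e_r^2\ge\frac{\kappa^2\rho^2}{2\ell}=\frac{\omega\kappa^2}{4\ell^2}\ge\frac{\omega}{256\Lambda^2(N+p)^2}.
\]
All the directions are orthonormal, and the unfinished chains have weight at least $\frac12$. Adding over these chains gives
\[
\|Qx\|^2+\|Pg\|^2\ge\frac1{512\Lambda^2(N+p)^2},
\]
where the term $\|Pg\|^2$ is needed only in case (a). This proves \eqref{res}.
\end{proof}

\subsection{The main theorems}

\begin{theorem}\label{lower}
For every matrix $A=(A_1,\dots,A_p)$ with $p\ge2$ and every $\varepsilon>0$, each of the numbers $N=N_{\rm mon}(A,\varepsilon)$ and $N=N_{\rm cvx}^{\rm fix}(A,\varepsilon)$ satisfies
\[
\frac{\Delta(A)}{7168\,\varepsilon\,(\log_24p)^{3/2}}-p\ \le\ N\ \le\ \frac{4\Delta(A)}\varepsilon+p .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}. The lower bound is trivial if $\Delta=0$. Otherwise, apply cases (a) and (b) of Proposition \ref{adv}, with $N'=N$, to the patterns of Lemma \ref{mixture}. This gives $N+p\ge1/(32\Lambda\varepsilon)$ with $\Lambda=224L^{3/2}/\Delta$.
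\end{proof}

In the convex case, the fixed order was used only to replace the matrix $Y$ of a pattern by the matrices $X^r$. The next result gives a condition under which $Y$ is not needed.

\begin{theorem}\label{spectral}
Let $r_0=\min\{\dim U,\dim V\}\ge1$. Let $\lambda_2$ be the second smallest eigenvalue of the Laplacian of the graph on $\{1,\dots,p\}$ with edge weights $\|P_{ij}\|^2$. Then
\[
N_{\rm cvx}(A,\varepsilon)\ge\frac{p}{64\varepsilon}\sqrt{\frac{p\lambda_2}{r_0}}-p .
\]
In particular, $N_{\rm cvx}=\Theta(p/\varepsilon)$ for small $\varepsilon$ on any family of matrices with $p\lambda_2/r_0$ bounded away from zero.
\end{theorem}

\begin{proof}
Replacing $\theta$ by $\theta^*$ and exchanging $U$ and $V$ preserves \eqref{norm}, \eqref{eps} and the edge weights. By Moreau's identity, it also preserves the number of calls. So assume that $r_0=\dim U$ and $\lambda_2>0$. The identity $tP-Pt=QtP-PtQ$ gives, for the uniform distribution $\pi$,
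\[
\|QtP\|^2=\sum_{i<j}\|P_{ij}\|^2(t_i-t_j)^2\ge p\lambda_2\sd_\pi(t)^2 .
\]
By \eqref{sd}, the matrices $X=P/\sqrt{r_0}$ and $Y=0$ form a spread pattern with $\kappa=\frac12\sqrt{p\lambda_2/r_0}$. Apply Proposition \ref{adv}(c) to this single pattern with $\Lambda=1/(p\kappa)$. The matching upper bound follows from Theorem \ref{upper} and $\Delta\le p$.
\end{proof}

\section{Examples}\label{s5}

\subsection{Equal leverage scores}

Suppose that the numbers $\tr P_{ii}$ are positive and equal, and that the same holds for the numbers $\tr Q_{ii}$. For scalar blocks, this means that all columns of $A$ have the same leverage score in $(0,1)$. Taking traces in \eqref{adm} gives $\sum_ia_i^{-2}\le p$ and $\sum_ic_i^{-2}\le p$. Hence $\sum_i(a_ic_i)^{-1}\le p$, and so $\sum_ia_ic_i\ge p$. It follows that $\Delta=p$. By Theorem \ref{lower}, the method of \cite{Xu} with $\delta=0$ and equal parameters is already optimal for these matrices up to a factor $O(\log^{3/2}p)$, in both settings of that theorem.

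If the blocks are scalar and all $|P_{ij}|$ with $i\ne j$ are also equal, then $P_{ij}^2=r_0(p-r_0)/(p^2(p-1))$. This gives $p\lambda_2/r_0=(p-r_0)/(p-1)\ge\frac12$. By Theorem \ref{spectral}, full sweeps are then optimal for \eqref{cp} up to a constant factor, even against adaptive orders. The constraint $x_1=\dots=x_p$ is an instance with $r_0=1$.

\subsection{A single resource constraint}

Let $A=(w_1,\dots,w_p)$ be a single row with $0<w_i^2\le\|w\|^2/2$ for all $i$. By H\"older's inequality, the least value of $\sum_ic_i$ under the second condition in \eqref{adm} is
\[
W=\Big(\sum_i|w_i|^{2/3}\Big)^{3/2}\Big/\|w\| .
\]
The first condition allows $a_i=1$ and forces $a_i^2\ge P_{ii}\ge\frac12$. Hence $W/\sqrt2\le\Delta\le W$.

For $w_i=1/(i+1)$ and large $p$, we get $\Delta=\Theta(\sqrt p)$, so the multirate method needs $O(\sqrt p/\varepsilon+p)$ calls. In this example $P_{11}$ stays away from $0$ and $1$. By Lemma \ref{pointed} and Proposition \ref{adv}(c), block $1$ must be called $\Omega(1/\varepsilon)$ times as $\varepsilon\to0$. Every deterministic method that works in full sweeps therefore needs $\Omega(p/\varepsilon)$ calls in high dimension, however its parameters are tuned.

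\section{Conclusions}\label{s6}

When linear algebra with the constraint matrix is free, the number $\Delta(A)$ determines the leading term in the dimension-free cost of deterministic splitting, up to a factor $O(\log^{3/2}p)$. This holds for monotone inclusions with any rule for choosing blocks, and for convex programs with a fixed order. In both settings, the balanced ALM attains this cost once each block is given its own period.

Two questions remain open. We do not know whether the logarithmic factor can be removed. For convex programs with an adaptive order, we have a matching bound only under the spectral gap condition of Theorem \ref{spectral}, and we do not know whether $\Delta(A)$ gives the right answer for every matrix.

\end{document}
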